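# Global Approximation of Norm Chance Constraints under Symmetric Log-Concave Uncertainty: Dual Certificates and Low-Dimensional Scenario Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study convex minimization subject to $\mathbb P\{\|A(\mathbf x)\zeta\|\le1\}\ge1-\epsilon$. Here $A$ is affine, $\|\cdot\|$ is the Minkowski functional of a symmetric convex body, and $\zeta$ has a symmetric log-concave density, accessed only through samples and its covariance. The constraint is convex when $A$ has one row, but not in general. (i) For fixed $\epsilon$ and $\delta$, we give a randomized scheme that attains the globally optimal cost, to any tolerance, while satisfying $\mathbb P\{\|A(\mathbf x)\zeta\|\le1+\delta\}\ge1-\epsilon$. For the spectral norm it solves polynomially many convex programs of polynomial size. This covers any number of homogeneous two-sided linear, Euclidean and matrix inequalities, imposed jointly. For an arbitrary norm the bound is quasi-polynomial. The exponents depend on $(\epsilon,\delta)$ and are not explicit. (ii) With $m$ two-sided linear rows, the task is NP-hard for some $\delta$ of order $1/\log m$.**

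## I. INTRODUCTION

Let $\mathcal X$ be a compact convex set, $f$ a convex function, and $\mathbf x\mapsto A(\mathbf x)\in\mathbb R^{m\times n}$ an affine map. We consider

$$\min_{\mathbf x\in\mathcal X}\{\,f(\mathbf x)\mid \mathbb P\{\|A(\mathbf x)\zeta\|\le1\}\ge1-\epsilon\,\}.\tag{CCP}$$

The main example is the *spectral case*, where $\mathbb R^m$ is a space of matrices with the operator norm. Through block-diagonal matrices, it includes joint constraints made of any number of inequalities of the forms

$$|a(\mathbf x)^\top\zeta|\le1,\qquad \|B(\mathbf x)\zeta\|_2\le1,\qquad -I\preceq\textstyle\sum_j\zeta_jA_j(\mathbf x)\preceq I .$$

Earlier work follows three lines.

(i) *Hidden convexity.* With one row and a symmetric log-concave law, the feasible set is convex [3], [4]. Zhang, Shanbhag, Lagoa and Bardakci [1], building on [2], recast this case as a monotone inclusion and obtain complexity bounds for uniform densities. Convexity of joint constraints is known under further conditions, such as additive uncertainty [5] or sufficiently small risk under elliptical laws [6].

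(ii) *Conservative surrogates.* Safe convex approximations [7], [8] and the scenario approach [9] apply to joint constraints and to matrix inequalities. At fixed risk, they do not guarantee an arbitrarily small optimality gap. The regime $\epsilon\to0$ is studied in [10], [11].

(iii) *Nonconvex methods.* Sample-average approximation [12] is globally consistent but leads to integer programs. The methods of [13], [14] do not ensure global optimality in general. An approximation scheme is known for a problem with one linear inequality and independent Bernoulli coefficients [15].

**Gap.** We know of no published polynomial-time method that reaches arbitrary fixed accuracy in (CCP) with an unbounded number of rows and a general symmetric log-concave law. For matrix inequalities, we know of none even when $\zeta$ is Gaussian.

Our contributions are as follows.

(I) Let $\zeta$ be symmetric and log-concave with known covariance, and fix $\epsilon,\delta\in(0,1)$. We attain the optimal value of (CCP), to any tolerance, at the same risk $\epsilon$ and with the bound $1$ relaxed to $1+\delta$ (Theorem 2). The number and size of the convex programs solved are polynomial in the spectral case and quasi-polynomial for every norm. If $A$ is linear, $0\in\mathcal X$ and $f(0)=0$, rescaling gives an exactly feasible point at the price of a factor $1+\delta$ in the objective.

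(II) The problem with $m$ linear rows is NP-hard at an accuracy of order $1/\log m$ (Proposition 2). Hence no scheme is also polynomial in $1/\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

If the set of scenarios covered by an optimal decision were known, (CCP) would be convex. We show that a substitute for this set can be defined by a bounded number of linear forms. The scheme discovers these forms in the cumulants of $\zeta$ and in the dual solutions of its own earlier convex programs. The analysis uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [16].

Section II collects the tools. Section III proves the structural theorem, and Section IV presents the scheme and the hardness result.

## II. PRELIMINARIES

### A. Background

**Assumption 1.** *The vector $\zeta\in\mathbb R^n$ has an even log-concave density and identity covariance. Independent samples of $\zeta$ are available.*

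We call such a vector *admissible*. A known covariance can always be absorbed into $A$.

**Assumption 2.** *The set $\mathcal X$ is compact and convex, and $A$ is affine. The function $f$ is continuous and convex, with values in a known interval of length $\Delta$. The norm $\|\cdot\|$ has unit ball $\mathcal C\subset\mathbb R^m$ and dual norm $\|\cdot\|_*$.*

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $G$ for an independent standard Gaussian vector. The orthogonal projection onto a subspace $U$ is $P_U$, and the Euclidean projection onto a convex set $\Theta$ is $\Pi_\Theta$. We put $h_\Theta(z)=\sup_{\theta\in\Theta}\theta^\top z$. Every seminorm $c$ equals $h_\Theta$ for a symmetric compact convex set $\Theta$. The letter $C$ denotes a constant, universal unless stated otherwise.

We use the following known results, in which $\zeta$ is admissible.

**(F1)** (Borell; see [20].) For a seminorm $c=h_\Theta$ and $s\ge1$, we have $(\mathbb Ec(\zeta)^s)^{1/s}\le Cs\,\mathbb Ec(\zeta)$. In particular, $|\theta|\le C\,\mathbb Ec(\zeta)$ on $\Theta$. Linear forms of bounded norm have uniformly exponential tails, so their joint limit laws are determined by the limits of their cumulants.

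**(F2)** (Guédon [21].) If $\nu$ is a log-concave probability measure, $K$ is symmetric and convex, and $t\ge1$, then $1-\nu(tK)\le(1-\nu(K))^{(t+1)/2}$.

**(F3)** (KLS [16, Thm. 1.1].) We have $\operatorname{Var}g(\zeta)\le C\,\mathbb E|\nabla g(\zeta)|^2$. The resulting exponential concentration gives, for $\rho$-Lipschitz functions $g_1,\dots,g_N$,
$$\mathbb E\max_j|g_j(\zeta)-\mathbb Eg_j(\zeta)|\le C\rho\log(2N).$$

**(F4)** ([22, Thm. 4.1.1].) For $a\times b$ matrices $V=(V_1,\dots,V_n)$, put
$$\varrho(V)^2=\max\{\|\textstyle\sum_j V_jV_j^\top\|_{\rm op},\ \|\sum_j V_j^\top V_j\|_{\rm op}\}.$$
Then $\mathbb E\|\sum_j G_jV_j\|_{\rm op}\le\sqrt{2\log(a+b)}\,\varrho(V)$.

**(F5)** (Pisier's $K$-convexity bound [23, Ch. 2].) If $Y=Y(G)$ takes values in $\mathcal C$ and $V=\mathbb E[YG^\top]$, then $\mathbb E\|VG\|\le C\log(m+1)$.

**(F6)** (Noncommutative little Grothendieck inequality [24].) Suppose a linear map $\Phi$ satisfies $|\Phi(Z)|\le\beta\|Z\|_{\rm op}$ for all matrices $Z$. Then there are $R_1,R_2\succeq0$ with $\operatorname{tr}R_1+\operatorname{tr}R_2\le C\beta^2$ and
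$$|\Phi(Z)|^2\le\operatorname{tr}(R_1ZZ^\top)+\operatorname{tr}(R_2Z^\top Z)\quad\text{for all }Z.\tag{1}$$
The real rectangular form follows from the usual one by padding and complexification.

### B. Two consequences of the Poincaré inequality

Let $\Lambda(s)=\log\mathbb Ee^{s^\top\zeta}$, and let $\kappa_j=\nabla^j\Lambda(0)$ be the $j$th cumulant tensor. The case $a=1$ of the next lemma appears in [16]. A similar iteration of the Poincaré inequality is used in [25].

**Lemma 1.** *There are constants $C_j\ge1$, depending only on $j$, such that for admissible $\zeta$ and tensors $Y,Z$ of orders $a,b\ge1$,*
$$|\langle\kappa_{a+b},Y\otimes Z\rangle|\le C_{a+b}|Y||Z|.$$

*Proof.* Define symmetric tensors $Q_j(z)$ by $e^{s^\top z-\Lambda(s)}=\sum_j\langle Q_j(z),s^{\otimes j}\rangle/j!$. Then $\mathbb EQ_j(\zeta)=0$ for $j\ge1$. For symmetric $Y$ we have $\partial_i\langle Q_j,Y\rangle=j\langle Q_{j-1},Y(e_i,\cdot)\rangle$. Induction with (F3) gives $\mathbb E\langle Q_j,Y\rangle^2\le C^j(j!)^2|Y|^2$. Hence $B_{ab}=\mathbb E[Q_a\otimes Q_b]$, viewed as an $n^a\times n^b$ matrix, has operator norm bounded in terms of $a+b$. Near the origin,
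$$\Lambda(s+t)-\Lambda(s)-\Lambda(t)=\log\Big(1+\sum_{a,b\ge1}\frac{\langle B_{ab},s^{\otimes a}\otimes t^{\otimes b}\rangle}{a!\,b!}\Big).$$
Compare the terms of bidegree $(a,b)$. This expresses $\kappa_{a+b}$ as a fixed linear combination of Kronecker products of the matrices $B_{a'b'}$, symmetrized on each side. The bound follows. □

The next proof uses the martingale comparison that Eldan and Lehec [26] apply to norms of log-concave vectors.

**Lemma 2.** *For $\beta\in(0,1/2]$, an admissible $\zeta$ can be written, on a larger probability space, as $\zeta'+\zeta''$, where for all vectors $u$ and all seminorms $c$,*
$$\mathbb E(u^\top\zeta'')^2\le\beta^2|u|^2,\qquad \mathbb Ec(\zeta')\le C\sqrt{\log(1/\beta)}\;\mathbb Ec(G).$$

*Proof.* The vector $Z=\zeta+\beta G/2$ has density $e^{-W}$, where $W$ is smooth and convex with bounded Hessian. Realize $Z$ as the value at time $s$ of the stationary diffusion $dZ_t=-\nabla W(Z_t)dt+\sqrt2\,dB_t$. Since $\nabla W$ is monotone, synchronous coupling shows that $\phi_t(z)=\mathbb E[Z_t\mid Z_0=z]$ is $1$-Lipschitz. Itô's formula gives $Z=\phi_s(Z_0)+\zeta'$, where
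$$\zeta'=\sqrt2\int_0^sJ_t\,dB_t,\qquad J_t=D\phi_{s-t}(Z_t),\qquad\|J_t\|_{\rm op}\le1.$$
By (F3), $\mathbb E(u^\top\phi_s(Z_0))^2\le2e^{-s/C}|u|^2$. This is at most $\beta^2|u|^2/4$ for some $s=O(\log(1/\beta))$. Thus $\zeta''=\phi_s(Z_0)-\beta G/2$ has the first property.

Now add $\sqrt2\int_0^s(I-J_tJ_t^\top)^{1/2}dB'_t$ to $\zeta'$, with $B'$ an independent Brownian motion. The added term is conditionally centered, and the sum has law $N(0,2sI)$. Jensen's inequality gives the second property. □

## III. LOW-DIMENSIONAL STRUCTURE

### A. Approximation by few affine functions

Under a Gaussian law, every seminorm is close to a maximum of boundedly many affine functions. This is due to De, Nadimpalli, O'Donnell and Servedio [17]; see also [18]. We need a qualitative version for admissible laws. As in [17], we replace a cluster of linear forms by one form plus a constant. The following lemma supplies the clusters.

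**Lemma 3.** *Given $M,\rho>0$, there is $N$ with the following property. If $\zeta$ is admissible and $\Theta$ is symmetric, compact and convex with $\mathbb Eh_\Theta(\zeta)\le M$, then $\theta=\Pi_\Theta(\zeta)$ lies in a fixed union of $N$ balls of radius $\rho$ with probability at least $1-\rho$.*

*Proof.* By (F1), $\Theta$ lies in the ball of radius $L=CM$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\theta\theta^\top$, padded with zeros. It suffices to show that $\sum_{j>k}\lambda_j\to0$ as $k\to\infty$, uniformly over all instances. The lemma then follows from Markov's inequality and a net of a $k$-dimensional ball.

Suppose instead that, along a sequence of instances, the eigenvalues beyond an index tending to infinity sum to at least $\eta>0$. Pass to a subsequence on which each $\lambda_j$ converges to a limit $\lambda_j^\infty$. These limits are summable. Let $k\to\infty$ so slowly that $\sum_{j\le k}|\lambda_j-\lambda_j^\infty|\to0$ and $\sum_{j>k}\lambda_j\ge\eta$.

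Write $\theta=\theta_0+v$, where $\theta_0$ is the projection onto the top $k$ eigenvectors. Then
$$\mathbb E|v|^2\ge\eta,\qquad\|\mathbb Evv^\top\|_{\rm op}\to0.\tag{2}$$
For each $\rho$, the vector $\theta_0$ eventually lies in a bounded number of balls of radius $\rho$ with probability at least $1-\rho$. In the rest of this proof, constants may depend on anything that is fixed along the sequence.

*Step 1: for some $j\ge3$, $\mathbb E|\langle\kappa_j,v^{\otimes j}\rangle|$ does not tend to zero.*

Suppose otherwise, and fix $N$. We have $\mathbb P\{|v|^2\ge\eta/2\}\ge\eta/(2L^2)$. Hence there are balls $\mathcal B$ of radius $1/N$ for which the event $\{\theta_0\in\mathcal B,\ |v|^2\ge\eta/2\}$ has probability bounded below.

Take independent copies $\theta^i=\theta_0^i+v^i$, $i\le N$. Consider the joint cumulants of the forms $z\mapsto(v^i)^\top z$ under the law of $\zeta$. A cumulant involving at least two distinct indices has the form $\langle(v^i)^{\otimes a},Y\rangle$, where $Y$ is independent of $v^i$ and is bounded by Lemma 1. Its second moment is at most $C\|\mathbb Evv^\top\|_{\rm op}$, which tends to zero. The other cumulants of order at least three tend to zero in probability by hypothesis.

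By a diagonal argument, we can fix values of the copies, all in the above event, along which all these cumulants tend to zero. Along a subsequence, the forms then converge to independent centered Gaussians of variance at least $\eta/2$. Replacing every $\theta^i_0$ by the center of $\mathcal B$ changes $\mathbb E\max_i(\theta^i)^\top\zeta$ by at most $1$. Therefore $M\ge C^{-1}\sqrt{\eta\log N}-1$ with $C$ universal. This is false for large $N$.

*Step 2: some direction is taken by $\theta$ only rarely.*

Define
$$F(z)=\max_{\theta'\in\Theta}\{\theta'^\top z-|\theta'|^2/2\}.$$
The maximizer is $\Pi_\Theta(z)$, and $0\le F\le h_\Theta$. For a small fixed $p_0>0$, let $R_0$ be a $p_0$-quantile of $F(\zeta)$, and put $R=M/p_0$. The event $\Omega=\{R_0\le F(\zeta)\le R\}$ has probability at least $1-2p_0$. Let $\sigma=\mathbf 1_\Omega\operatorname{sign}\langle\kappa_j,v^{\otimes j}\rangle$. Since $\langle\kappa_j,v^{\otimes j}\rangle$ is bounded, Step 1 gives a constant $b>0$ such that, along a subsequence,
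$$\mathbb E\,\sigma\langle\kappa_j,v^{\otimes j}\rangle\ge b.$$

Let $v_i$ be the projection of $v$ onto the eigenspaces of $\mathbb Evv^\top$ with eigenvalues in $(0,2^{-i}]$. By (2), $v=v_{i_0}$ with $i_0\to\infty$. Put $w_i=v_i-v_{i+1}$ and $m_i=\mathbb E|w_i|^2$. Then $\sum_i m_i\le L^2$, and $w_i$ lies in a subspace of dimension at most $2^{i+1}m_i$. Telescoping gives
$$\langle\kappa_j,v^{\otimes j}\rangle=\sum_{i\ge i_0}\langle\kappa_j,w_i\otimes Z_i\rangle,\qquad Z_i=\sum_{a=0}^{j-1}v_i^{\otimes a}\otimes v_{i+1}^{\otimes(j-1-a)}.$$

Let primes denote an independent copy, and put $y_i=\mathbb E[\mathbf 1_\Omega|v_i^\top v_i'|^3]$. The product $(w_i^\top w_i')\langle Z_i,Z_i'\rangle$ is a homogeneous polynomial of degree $j\ge3$ in the bounded quantities $v_i^\top v_i'$ and $v_{i+1}^\top v_{i+1}'$. Thus
$$|\mathbb E\,\sigma w_i\otimes Z_i|^2\le C(y_i+y_{i+1}).$$
The $n\times n^{j-1}$ matrix on the left has rank at most $2^{i+1}m_i$, and its nuclear norm is at most its Euclidean norm times the square root of its rank. Lemma 1 and Cauchy–Schwarz now give
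$$b\le C\sum_{i\ge i_0}\big(2^im_i(y_i+y_{i+1})\big)^{1/2}\le C\Big(\sum_{i\ge i_0}2^iy_i\Big)^{1/2}.$$
On the other hand,
$$\sum_{i\ge i_0}2^i\,\mathbb E(v_i^\top v_i')^2\le\sum_{i\ge i_0}\sum_{l\ge i}2^{i-l}m_l\le2L^2 .$$
So, for a small fixed $\tau>0$, the sum $\sum_{i\ge i_0}2^i\,\mathbb P\{\Omega,\ |v_i^\top v_i'|>\tau\}$ is bounded below. Since $\sum_{i\ge i_0}i^{-2}\to0$, eventually some term exceeds $i^{-2}$. Fixing a suitable value $e$ of $v_i'$, we obtain $|e|\le L$ and
$$\mathbb P\{\Omega,\ |e^\top\theta|>\tau\}\ge2^{-i}i^{-2},\qquad\mathbb E(e^\top\theta)^2\le L^22^{-i},\qquad i\to\infty.\tag{3}$$

*Step 3: (3) contradicts (F2).*

Define $F_e$ as $F$, with the maximum restricted to $|e^\top\theta'|\ge\tau$. It is even and convex. Put $s=\tau^2/(8L^2)$. Strong concavity gives
$$\theta'^\top\zeta-|\theta'|^2/2\le F(\zeta)-|\theta'-\theta|^2/2\qquad(\theta'\in\Theta).$$
Hence $F_e(\zeta)\ge F(\zeta)-s$ forces $|e^\top\theta|\ge\tau/2$. By (3), this has probability at most $C2^{-i}$.

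By (3) and the pigeonhole principle, there is also $\ell\in[R_0,R]$ with
$$\mathbb P\{\ell-s/2<F_e(\zeta)=F(\zeta)\le\ell\}\ge C^{-1}2^{-i}i^{-2}.$$
Let $\nu$ be the law of $\zeta$ conditioned on the convex set $\{F\le\ell\}$, which has probability at least $p_0$. The symmetric convex set $K=\{F_e\le\ell-s\}$ satisfies $1-\nu(K)\le C2^{-i}$. For $t=1+s/(2R+L^2)$ and $z\in K$,
$$F_e(tz)\le t(\ell-s)+(t-1)L^2/2\le\ell-s/2.$$
So $1-\nu(tK)\ge C^{-1}2^{-i}i^{-2}$. As $t>1$ is fixed and $i\to\infty$, this contradicts (F2). □

**Proposition 1.** *Given $M,\eta>0$, there is $k$ with the following property. For admissible $\zeta$ and a seminorm $c=h_\Theta$ with $\mathbb Ec(\zeta)\le M$, there are $\theta_j\in\Theta$ and $b_j\in[0,M]$ such that $\varphi(z)=\max_{j\le k}(\theta_j^\top z+b_j)$ satisfies $\mathbb E|c(\zeta)-\varphi(\zeta)|\le\eta$.*

*Proof.* It suffices to obtain the error $C(1+M)\eta$ for small $\eta$. Let $L=CM$, $\lambda=\eta/L^2$ and $\theta=\lambda^{-1}\Pi_{\lambda\Theta}(\zeta)$. This point maximizes $\theta^\top\zeta-\lambda|\theta|^2/2$ over $\Theta$, so $\theta^\top\zeta\ge c(\zeta)-\eta$.

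Starting with $\mathcal P_0=\{\Theta\}$, apply Lemma 3 repeatedly to build families $\mathcal P_l$ of disjoint nonempty cells such that:

- $\mathcal P_l$ has at most $N_l=N_l(M,\eta)$ cells;
- each cell of $\mathcal P_{l+1}$ lies in a cell of $\mathcal P_l$ and has diameter at most $\rho_{l+1}=\eta/\log(2N_l)$;
- with probability at least $1-\eta^2$, the point $\theta$ lies in a cell $S_l\in\mathcal P_l$ for every $l$.

Put $w(S)=\mathbb Eh_S(\zeta)\in[0,M]$. The sequence $w(S_l)$ is nonincreasing. By averaging and Markov's inequality, there is a deterministic $l\le2\lceil M/\eta^3\rceil$ such that, with probability at least $1-2\eta^2$, these cells exist and $w(S_{l+2})\ge w(S_l)-\eta$.

Call a cell $S'\in\mathcal P_{l+1}$ with parent $S\in\mathcal P_l$ *good* if it contains some $S''\in\mathcal P_{l+2}$ with $w(S'')\ge w(S)-\eta$. For each good cell, fix one such $S''$ and a point $\theta_{S'}\in S''$. Define
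$$\varphi(z)=\max_{S'\text{ good}}\{\theta_{S'}^\top z+w(S)\}.$$

The function $h_{S''}(z)-\theta_{S'}^\top z$ is $\rho_{l+2}$-Lipschitz and has mean $w(S'')$. There are at most $N_{l+1}$ such functions. By (F3), there is $D_1\ge0$ with $\mathbb ED_1\le C\eta$ such that, for all good $S'$,
$$c(\zeta)\ge h_S(\zeta)\ge\theta_{S'}^\top\zeta+w(S)-D_1.\tag{4}$$
Thus $\mathbb E(\varphi-c)_+\le C\eta$.

Now fix a cell $S$ that has good children, and take maxima over those children. By (4), $\mathbb E\max_{S'}\theta_{S'}^\top\zeta\le C\eta$. By symmetry, the same holds with $-\zeta$ in place of $\zeta$. Consequently
$$g_S(z)=\max_{S'}\{h_{S'}(z)-\theta_{S'}^\top z\}$$
has mean at most $w(S)+C\eta$. It is $\rho_{l+1}$-Lipschitz. By (F3), $g_S(\zeta)\le w(S)+D_2$ for all such $S$, where $D_2\ge0$ and $\mathbb ED_2\le C\eta$.

When $\theta$ lies in a good cell $S'$, we get $c(\zeta)\le\eta+h_{S'}(\zeta)\le\eta+\varphi(\zeta)+D_2$. The remaining event has probability at most $2\eta^2$. Since $c-\varphi\le2c$, (F1) bounds its contribution to $\mathbb E(c-\varphi)_+$ by $CM\eta$. □

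### B. Deleting nearly Gaussian directions

**Definition 1 (Flat subspace).** *A subspace $U$ is $\tau$-flat if $|\langle\kappa_j,u\otimes z_2\otimes\cdots\otimes z_j\rangle|\le\tau C_j$ for all $3\le j\le1/\tau$ and all unit vectors $u\in U$ and $z_2,\dots,z_j\in\mathbb R^n$.*

Write
$$c_U(z)=c(z-P_Uz),\qquad\zeta^U=\zeta-P_U\zeta+P_UG.$$
The vector $\zeta^U$ is again admissible. Functions written without an argument are evaluated at $\zeta$.

**Lemma 4.** *Given $M,r,\eta>0$, there is $\tau>0$ with the following property. Let $\zeta$ be admissible, and let $U$ be $\tau$-flat with $\dim U\le r$. Let $c$ be a seminorm with $\mathbb Ec\le M$. Let $\varphi$ be a maximum of at most $r$ affine functions whose slopes and intercepts are bounded in norm by $M$. Then:*

*(a) $\mathbb P\{c_U\le1+\eta\}\ge\mathbb P\{c\le1\}-\eta$;*

*(b) $\mathbb E(c-c_U)^2\le\mathbb Ec^2-\mathbb Ec_U^2+\eta^2$;*

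*(c) $\mathbb E|c_U-\mathbb E_G\varphi(\zeta^U)|\le\mathbb E|c_U-\varphi|+\eta$.*

*Proof.* We claim that the laws of $(c,c_U,\varphi)$ at $\zeta$ and at $\zeta^U$ become uniformly close in quadratic Wasserstein distance as $\tau\to0$. The three functions are $L$-Lipschitz with $L=CM$. Their fourth moments under both laws are bounded in terms of $M$ and $r$. So it is enough to prove weak closeness along any sequence of instances with $\tau\to0$.

First consider a fixed number of linear forms with bounded slopes $\theta_i$. Their means and covariances under the two laws agree. Their cumulants of order $j\ge3$ under $\zeta^U$ are obtained from those under $\zeta$ by replacing each $\theta_i$ with $\theta_i-P_U\theta_i$. This changes them by $O(\tau)$, and (F1) gives weak closeness.

It remains to approximate a seminorm $g\in\{c,c_U\}$, under both laws at once, by a maximum of boundedly many affine functions. Apply Proposition 1 to $\zeta^U$, and let $D$ be the absolute error. This is a $2L$-Lipschitz function. Fix $\rho>0$, and suppose that $D(\zeta)>\rho$ and $|P_U\zeta|^2\le2r/\rho$. With conditional probability at least some $p_1(\rho,r,L)>0$, we have $|\zeta^U-\zeta|\le\rho/(4L)$, and then $D(\zeta^U)>\rho/2$. Hence
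$$\mathbb P\{D(\zeta)>\rho\}\le\frac\rho2+\frac{2\,\mathbb ED(\zeta^U)}{\rho\,p_1}.$$
A sufficiently small error in Proposition 1 makes this at most $\rho$. The number of pieces does not depend on $\tau$, so the claim follows.

By Prékopa's theorem, $h\mapsto\mathbb P\{c(\zeta-P_U\zeta+h)\le s\}$ is log-concave. It is even, so it is largest at $h=0$; this is Anderson's inequality. Thus $\mathbb P\{c(\zeta^U)\le s\}\le\mathbb P\{c_U\le s\}$, and the claim gives (a).

Next, $c_U(\zeta^U)=c_U(\zeta)\le\mathbb E_Gc(\zeta^U)$ by Jensen's inequality. So
$$c^2-c_U^2-(c-c_U)^2=2c_U(c-c_U)$$
has nonnegative mean at $\zeta^U$, and the claim gives (b).

Finally, the left side of (c) is at most $\mathbb E|c_U(\zeta^U)-\varphi(\zeta^U)|$, and the claim gives (c). □

### C. A regularity theorem

**Definition 2 (Dictionary).** *A dictionary is a finite set $\mathcal D\subset\mathbb R^n$ of vectors of length at most $3$. Put $|u|_{\mathcal D}=\max_{a\in\mathcal D}|a^\top u|$. The dictionary is $\tau$-complete if, for all $3\le j\le1/\tau$ and all unit vectors $u,z_2,\dots,z_j$,*
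$$|\langle\kappa_j,u\otimes z_2\otimes\cdots\otimes z_j\rangle|\le C_j(|u|_{\mathcal D}+\tau).$$

In the next theorem, the approximation is built from one dictionary, while the deleted subspace is almost orthogonal to the *next* one. This offset is what the algorithm exploits. The proof is an energy-increment argument in the style of [19].

**Theorem 1.** *Given $M\ge1$ and $\eta\in(0,1)$, there are $\tau>0$, integers $T,q$, and $L=CM$ with the following property. Let $\zeta$ be admissible, and let $\mathcal D_1\subset\dots\subset\mathcal D_{T+1}$ be dictionaries with $\mathcal D_1$ being $\tau$-complete. For every seminorm $c$ with $\mathbb Ec\le M$, there exist an index $t\le T$, a subspace $U$, a subspace $H$ spanned by at most $q$ elements of $\mathcal D_t$, and an $L$-Lipschitz function $\psi$ on $H$ such that:*

*(i) $\tau\dim U\le\eta$, and $|u|_{\mathcal D_{t+1}}\le\tau|u|$ for all $u\in U$;*

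*(ii) $\mathbb P\{c_U\le1+\eta\}\ge\mathbb P\{c\le1\}-\eta$;*

*(iii) $\mathbb E|c_U(\zeta)-\psi(P_H\zeta)|\le6\eta$.*

*Proof.* By (F1), $\mathbb Ec^2\le M_1^2$ with $M_1=CM$. Choose $L\ge M_1$, of order $M$, so that seminorms of mean at most $M_1$ are $L$-Lipschitz. Take $k$ from Proposition 1 for $(M_1,\eta)$, and set
$$T=\lceil M_1^2/\eta^2\rceil,\quad\beta=\eta/k,\quad r_0=\lceil kL^2/\beta^2\rceil,\quad r=Tr_0,\quad B=1+L(1+L)/\beta^2 .$$
Choose $\tau\le\eta/r$ so that Lemma 4, with parameters $(L,r,\eta)$, applies to $2\tau$-flat subspaces. Put $\tau_i=\tau B^{i-r}$ and $q=k\lceil9L^2/\tau_0^2\rceil$. We abbreviate $|\cdot|_{\mathcal D_t}$ to $|\cdot|_t$.

*Choice of $U$.* Let $\mathcal U_t$ consist of the subspaces $U$ with
$$\dim U\le(T+1-t)r_0,\qquad|u|_t\le\tau_{\dim U}|u|\quad(u\in U).$$
These classes are compact, contain $\{0\}$, and decrease with $t$. Their members are $2\tau$-flat. The numbers $e_t=\min_{U\in\mathcal U_t}\mathbb Ec_U^2$ are nondecreasing and lie in $[0,M_1^2]$. So $e_{t+1}-e_t\le\eta^2$ for some $t\le T$.

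Let $U\in\mathcal U_{t+1}$ attain $e_{t+1}$. Then (i) holds, and (ii) is Lemma 4(a). Since $\mathbb Ec_U\le M_1$, Proposition 1 gives $\varphi(z)=\max_{j\le k}(\theta_j^\top z+b_j)$ with $|\theta_j|\le L$ and $\mathbb E|c_U-\varphi|\le\eta$.

*Choice of $H$.* We enlarge a subspace $W$, starting from $W=U$ and maintaining $|w|_t\le\tau_{\dim W}|w|$ on $W$.

Given $W$ of dimension $i$, put $v_j=\theta_j-P_W\theta_j$. For each $j$, start with $H_j=\{0\}$ and write $u_j=v_j-P_{H_j}v_j$. While some $a\in\mathcal D_t$ has $|a^\top u_j|>\tau_0$, add $a$ to $H_j$. Each addition lowers $|u_j|^2$ by at least $\tau_0^2/9$. After at most $q/k$ additions, $|u_j|_t\le\tau_0$.

If $|u_j|\le\beta$ for every $j$, stop. Otherwise take $j$ with $|u_j|>\beta$, and put $u'=u_j-P_Wu_j$. Then
$$\theta_j^\top u'=v_j^\top u_j=|u_j|^2,\qquad|u'|_t\le\tau_0+L\tau_i .$$
It follows that $\beta^2/L\le|u'|\le|u_j|$. So the unit vector $u=u'/|u'|$ is orthogonal to $W$ and satisfies $\theta_j^\top u>\beta$ and $|u|_t\le(B-1)\tau_i$. Add $u$ to $W$. The invariant persists because $B\tau_i=\tau_{i+1}$. Now recompute the $v_j$ and $H_j$, and repeat.

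Each enlargement increases $\sum_j|P_W\theta_j|^2\le kL^2$ by more than $\beta^2$. The process therefore stops within $r_0$ enlargements, with $W\in\mathcal U_t$. Let $H=\sum_jH_j$.

*The approximation.* Since $U\subset W$, we have $(c_U)_W=c_W$. Lemma 4(b), applied to $c_U$ and $W$, gives
$$\mathbb E(c_U-c_W)^2\le e_{t+1}-e_t+\eta^2\le2\eta^2 .$$
Lemma 4(c) then gives $\mathbb E|c_W-\mathbb E_G\varphi(\zeta^W)|\le(2+\sqrt2)\eta$. Define
$$\psi(z)=\mathbb E_G\max_{j\le k}\{(P_{H_j}v_j)^\top z+\theta_j^\top P_WG+b_j\}.$$
This function is $L$-Lipschitz. Moreover, $|\psi(P_H\zeta)-\mathbb E_G\varphi(\zeta^W)|\le\sum_j|u_j^\top\zeta|$, which has mean at most $k\beta=\eta$. The total error is at most $(3+2\sqrt2)\eta\le6\eta$. □

## IV. A SCHEME DRIVEN BY DUAL CERTIFICATES

Put $d=m+n+1$, and define
$$\omega=\log d\ \text{ in the spectral case},\qquad\omega=\log^3d\ \text{ otherwise}.$$
We work in real arithmetic and count samples and convex programs. Program sizes exclude the descriptions of $\mathcal X,f,A$ and $\mathcal C$. Every program is needed only to an accuracy depending on $(\epsilon,\delta)$. To lighten notation, we treat those of Section IV-A as solved exactly.

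### A. Building dictionaries

The first lemma uses the Gaussian shift argument behind the dual Sudakov inequality [27, Ch. 3].

**Lemma 5.** *Let $\Theta$ be a symmetric compact convex set of radius at most $3$ with $\mathbb Eh_\Theta(G)\le w$, where $w\ge1$. Let $\tau,p\in(0,1)$ and $\sigma=\tau^2/(36w)$. With probability at least $1-p$, a sample of $\lceil e^{Cw^2/\tau^4}\log(3/p)\rceil$ independent copies of $\Pi_\Theta(\sigma G)$ is a $\tau$-net of $\Theta$. Any such net $\mathcal D$ satisfies $h_\Theta(u)\le|u|_{\mathcal D}+\tau|u|$.*

*Proof.* The symmetric set $K=\{h_\Theta\le2w\}$ has Gaussian measure at least $1/2$. For $v\in\Theta$ and $g\in K$, the point $\hat v=\Pi_\Theta(v+\sigma g)$ satisfies
$$|\hat v-v|^2\le\sigma g^\top(\hat v-v)\le4\sigma w=\tau^2/9.$$
By symmetry of $K$, we have $\mathbb P\{G\in K+v/\sigma\}\ge p_1:=\frac12e^{-9/(2\sigma^2)}$. So a copy lands within $\tau/3$ of any given $v\in\Theta$ with probability at least $p_1$. A maximal subset of $\Theta$ with pairwise distances greater than $2\tau/3$ therefore has at most $1/p_1$ points. A union bound over this subset proves the lemma. □

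**Lemma 6.** *Under Assumption 1, a $\tau$-complete dictionary can be built with probability at least $1-p$. Its size, the number of samples, and the number and size of the convex programs used are at most $(d\log(3/p))^{C(\tau)}$.*

*Proof.* Let $3\le j\le1/\tau$. The entries of $\kappa_j$ are fixed polynomials in moments of order at most $j$. By (F1), these moments and the variances of the corresponding monomials are bounded in terms of $j$. Medians of batch means therefore give, within the stated budget, an estimate with $|\hat\kappa_j-\kappa_j|\le\tau/(2\sqrt n)$.

View the contraction $\hat\kappa_j(u)$ as an $n\times n^{j-2}$ matrix. The function $u\mapsto\|\hat\kappa_j(u)\|_{\rm op}/C_j$ is the support function of a linear image $\Theta_j$ of the nuclear-norm ball. By Lemma 1, $\Theta_j$ has radius at most $2$.

Lemma 1, for the splittings $(1,j-1)$ and $(2,j-2)$, also gives $\varrho(\kappa_j(e_1),\dots,\kappa_j(e_n))\le C_j$. Hence $\mathbb Eh_{\Theta_j}(G)\le C\sqrt{j\log d}$ by (F4). The union of $\tau/2$-nets of the sets $\Theta_j$, obtained from Lemma 5, is $\tau$-complete. □

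**Lemma 7.** *Let $\zeta$ be admissible, and suppose $\Gamma\in\mathbb R^{m\times n}$ satisfies*
$$\langle\Gamma,V\rangle\le2\,\mathbb E\|V\zeta\|\quad\text{for all }V\in\mathbb R^{m\times n}.\tag{5}$$
*With probability at least $1-p$, one can build from $\Gamma$ a dictionary $\mathcal N(\Gamma)$ such that*
$$\|\Gamma u\|_*\le|u|_{\mathcal N(\Gamma)}+\tau|u|\quad\text{for all }u.\tag{6}$$
*Its size and the number of convex programs used are at most $e^{C(\tau)\omega}\log(3/p)$. Each program has size polynomial in $d$.*

*Proof.* The set $\Gamma^\top\mathcal C$ has support function $\|\Gamma u\|_*$. Taking $V=zu^\top$ in (5) shows that its radius is at most $2$. For any matrix $\Gamma'$, choose $Y(G)\in\mathcal C$ measurably with $Y^\top\Gamma'G=\|\Gamma'G\|_*$. Then
$$\mathbb E\|\Gamma'G\|_*=\langle\Gamma',V\rangle,\qquad V=\mathbb E[YG^\top].\tag{7}$$

*General norms.* Apply Lemma 2 with $\beta=1/(2n)$. Since $\|Vu\|\le C|u|\,\mathbb E\|VG\|$, we obtain $\mathbb E\|V\zeta\|\le C\sqrt{\log d}\;\mathbb E\|VG\|$. Now (5), (7) and (F5) give $\mathbb E\|\Gamma G\|_*\le C\log^{3/2}d$. Apply Lemma 5 to $\Gamma^\top\mathcal C$.

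*The spectral case.* Regard the columns of $V$ as matrices $V_j$. For $V$ as in (7) and a unit vector $z$, Bessel's inequality gives $\sum_j|V_jz|^2\le\mathbb E|Yz|^2\le1$. The same holds for the transposes, so $\varrho(V)\le1$. Writing $\varrho_*$ for the dual norm, we conclude that
$$\mathbb E\|\Gamma'G\|_*\le\varrho_*(\Gamma')\quad\text{for every }\Gamma'.\tag{8}$$

Apply Lemma 2 with $\beta$ a small constant multiple of $\tau$. By (5) and the Hahn–Banach theorem, $\Gamma=\Gamma_0+\Gamma_1$, where
$$\langle\Gamma_0,V\rangle\le2\,\mathbb E\|V\zeta'\|,\qquad\langle\Gamma_1,V\rangle\le2\,\mathbb E\|V\zeta''\|\quad\text{for all }V.$$
The first inequality and (F4) give $\varrho_*(\Gamma_0)\le C(\tau)\sqrt{\log d}$. The second gives $|\Gamma_1^\top Z|\le2\beta\|Z\|$. By (F6), inequality (1) holds for $\Phi=\Gamma_1^\top$ with some $R_1,R_2\succeq0$ of total trace at most $\tau^2/4$.

Such a splitting can be computed from $\Gamma$ alone. Minimize $\varrho_*(\Gamma-\Gamma_1)$ over $(\Gamma_1,R_1,R_2)$, subject to (1), positivity and the trace bound. By Schur complements, this is a semidefinite program.

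Its solution satisfies $|\Gamma_1^\top Z|\le\tau\|Z\|/2$, and hence $\|\Gamma_1u\|_*\le\tau|u|/2$. The set $(\Gamma-\Gamma_1)^\top\mathcal C$ has radius at most $3$. By (8), Lemma 5 applies to it with $w=C(\tau)\sqrt{\log d}$. A $\tau/2$-net of this set satisfies (6). □

### B. The scheme

By (F2), there is $M=M(\epsilon)\ge1$ such that every seminorm $c$ satisfies
$$\mathbb P\{c\le2\}\ge(1-\epsilon)/2\ \Longrightarrow\ \mathbb Ec<M.\tag{9}$$
Let $L=CM$ be as in Theorem 1. Choose $\eta\in(0,1)$ so small that $\xi=(8+(36+6L)/\delta)\sqrt\eta$ satisfies
$$\xi\le(1-\epsilon)/3,\qquad(\epsilon+3\xi)^{1+\delta/4}\le\epsilon.\tag{10}$$
Take $\tau,T,q$ from Theorem 1. All these parameters depend only on $(\epsilon,\delta)$.

*Scenario sets.* For each subspace $H$ spanned by at most $q$ elements of a dictionary $\mathcal D$, fix a grid of cubes in $H$ of diameter $\eta/L$. Keep the cubes that meet the centered ball of radius $\sqrt{q/\eta}$. Let $\mathcal S(\mathcal D)$ consist of all preimages under $P_H$ of unions of these cubes. Its cardinality is at most $C(\epsilon,\delta)(1+|\mathcal D|)^q$.

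*Subproblems.* Given samples $\zeta^1,\dots,\zeta^N$ and a set $S$, define the convex function
$$\ell_S(V)=\frac1N\sum_{i=1}^N\mathbf 1_S(\zeta^i)\,(\|V\zeta^i\|-1)_+ .$$
Hinge losses of this kind also underlie [14]. For a cost level $\alpha$, put $\mathcal X_\alpha=\{\mathbf x\in\mathcal X\mid f(\mathbf x)\le\alpha\}$. We minimize $\ell_S(A(\mathbf x))$ over $\mathcal X_\alpha$, obtaining a point $\mathbf x_S\in\mathcal X_\alpha$ and a *certificate* $(\Gamma_S,b_S)$ such that
$$\langle\Gamma_S,V\rangle+b_S\le\ell_S(V)\quad\text{for all }V,\tag{11}$$
$$\ell_S(A(\mathbf x_S))\le\langle\Gamma_S,A(\mathbf x)\rangle+b_S+\eta\quad\text{for all }\mathbf x\in\mathcal X_\alpha.\tag{12}$$
At an exact minimizer, the monotone inclusion expressing optimality supplies such a $\Gamma_S\in\partial\ell_S(A(\mathbf x_S))$. Cutting-plane methods also produce approximate certificates of this form [28].

**Algorithm 1** (level $\alpha$)

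1. If $\mathcal X_\alpha$ is empty, reject. Otherwise build a $\tau$-complete dictionary $\mathcal D_1$ by Lemma 6.
2. For $t=1,\dots,T$:
   - draw $N$ fresh samples;
   - for each $S\in\mathcal S(\mathcal D_t)$, compute $(\mathbf x_S,\Gamma_S,b_S)$;
   - set $\mathcal D_{t+1}=\mathcal D_t\cup\bigcup_S\mathcal N(\Gamma_S)$.
3. With fresh samples, estimate $\mathbb P\{\|A(\mathbf x_S)\zeta\|\le1+\delta/3\}$ to within $\xi$ for every candidate $\mathbf x_S$.
4. Return a candidate whose estimate is at least $1-\epsilon-2\xi$. If there is none, reject.

### C. Global optimality and complexity

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$. Suppose Assumptions 1 and 2 hold and (CCP) is feasible with optimal value $f^*$. Let $\gamma>0$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm 1 combined with bisection on $\alpha$ returns $\hat{\mathbf x}\in\mathcal X$ such that*
$$f(\hat{\mathbf x})\le f^*+\gamma,\qquad\mathbb P\{\|A(\hat{\mathbf x})\zeta\|\le1+\delta\}\ge1-\epsilon.$$
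*The number of samples, and the number and size of the convex programs, are at most*
$$\Big(e^{\omega}\log\frac{3+\Delta/\gamma}{p}\Big)^{C(\epsilon,\delta)} .$$
*This is polynomial in $m+n$ in the spectral case and quasi-polynomial for every norm.*

*Proof.* Consider one call of Algorithm 1, with permitted failure probability $p'$.

*Sampling and size.* The map $V\mapsto\mathbb E\|V\zeta\|$ is a norm on $\mathbb R^{m\times n}$. In round $t$, take
$$N=C(\epsilon,\delta)\big(mn+\log|\mathcal S(\mathcal D_t)|+\log(3/p')\big).$$
Apply (F1) and Bernstein's inequality on a $1/4$-net of the unit sphere of this norm, and on an $\eta/6$-net of its ball of radius $M$. Except with probability $p'/(4T)$, we obtain
$$\frac1N\sum_i\|V\zeta^i\|\le2\,\mathbb E\|V\zeta\|\quad\text{for all }V,\tag{13}$$
$$\big|\ell_S(V)-\mathbb E[\mathbf 1_S(\zeta)(\|V\zeta\|-1)_+]\big|\le\eta\quad\text{if }S\in\mathcal S(\mathcal D_t),\ \mathbb E\|V\zeta\|\le M.\tag{14}$$
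Replace $V$ by $sV$ in (11) and let $s\to\infty$. By (13), every $\Gamma_S$ satisfies (5), so Lemma 7 applies.

Divide the remaining failure probability among the dictionary constructions and the final estimates. Then
$$|\mathcal D_{t+1}|\le\big((1+|\mathcal D_t|)\,e^\omega\log(3/p')\big)^{C(\epsilon,\delta)}.$$
Since $T$ is constant, the whole call costs at most $(e^\omega\log(3/p'))^{C(\epsilon,\delta)}$. From now on, assume that no failure occurs.

*Every returned point is safe.* Such a point violates the bound $1+\delta/3$ with probability at most $\epsilon+3\xi$. Since $(1+\delta/2)(1+\delta/3)\le1+\delta$, (F2) and (10) show that it violates the bound $1+\delta$ with probability at most $\epsilon$.

*If $\alpha\ge f^*$, a point is returned.* Let $\mathbf x^*$ be optimal, and put $A^*=A(\mathbf x^*)$ and $c(z)=\|A^*z\|$. By (9), $\mathbb Ec<M$. Apply Theorem 1 to $c$ and the dictionaries that the algorithm generated, obtaining $t,U,H,\psi$.

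Let $S\in\mathcal S(\mathcal D_t)$ be given by the retained cubes of $H$ that meet $\{\psi\le1+\eta+\sqrt\eta\}$. On $S$ we have $\psi(P_Hz)\le1+2\eta+\sqrt\eta$. Parts (ii) and (iii), together with Markov's inequality, give
$$\mathbb P\{\zeta\in S\}\ge1-\epsilon-8\sqrt\eta,\qquad\mathbb E[\mathbf 1_S(c_U-1)_+]\le9\sqrt\eta.\tag{15}$$
By (ii) and (9), $\mathbb Ec_U<M$. So (14) gives $\ell_S(A^*-A^*P_U)\le10\sqrt\eta$.

The matrix $A^*-A^*P_U$ need not correspond to any decision. However, the certificate barely distinguishes it from $A^*$. Indeed, $\mathcal N(\Gamma_S)\subset\mathcal D_{t+1}$. For an orthonormal basis $(u_i)$ of $U$, part (i) and (6) therefore give
$$\langle\Gamma_S,A^*P_U\rangle\le\sum_i\|\Gamma_Su_i\|_*\,\|A^*u_i\|\le2\tau L\dim U\le2L\eta .$$
Use (12) at $\mathbf x^*$, and then (11) at $A^*-A^*P_U$. This yields
$$\ell_S(A(\mathbf x_S))\le\ell_S(A^*-A^*P_U)+2L\eta+\eta\le(11+2L)\sqrt\eta .$$

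Now let $V=sA(\mathbf x_S)$, where $0<s\le1$ and $\mathbb E\|V\zeta\|\le M$. Since $\ell_S(V)\le\ell_S(A(\mathbf x_S))$, (14), (15) and Markov's inequality give
$$\mathbb P\{\|V\zeta\|\le1+\delta/3\}\ge1-\epsilon-\xi.\tag{16}$$
By (9), this forces $\mathbb E\|V\zeta\|<M$. Thus no $s\le1$ gives mean exactly $M$, and so (16) holds for $s=1$. The candidate $\mathbf x_S$ passes the final test.

*Bisection.* A rejection implies $\alpha<f^*$, and an acceptance yields a safe point of cost at most $\alpha$. So $O(\log(3+\Delta/\gamma))$ calls suffice. Dividing $p$ among them completes the proof. □

**Corollary 1.** *Suppose in addition that $A$ is linear, $0\in\mathcal X$ and $f(0)=0$. Then $\hat{\mathbf x}/(1+\delta)$ is feasible for (CCP), and its cost is at most $(f^*+\gamma)/(1+\delta)$.*

*Proof.* Use the homogeneity of the norm and the convexity of $\mathcal X$ and $f$. □

### D. Hardness at logarithmic accuracy

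**Proposition 2.** *Fix a rational $\epsilon\in(0,1)$. There is $b>0$ for which it is NP-hard to distinguish the following cases:*

*(a) (CCP) is feasible;*

*(b) $\mathbb P\{\|A(\mathbf x)\zeta\|\le1+b/\log m\}<1-\epsilon$ for every $\mathbf x\in\mathcal X$.*

*This holds when $\mathcal X$ is a polytope, the norm is $\ell_\infty$, and $\zeta$ has independent symmetric uniform and Laplace coordinates.*

*Proof.* Consider 3-CNF formulas in $k$ variables, each occurring in exactly five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses [29]. Let $\mathcal X\subset[0,1]^k$ require the literal values in each clause to sum to at least $1$.

Let $\zeta=(y,g,g')$ have independent coordinates. Here $y$ is uniform on $[-1,1]^k$, and each $g_i,g_i'$ has density $e^{-|s|}/2$. Choose a rational $a=\log k+O(1)$ such that $(1-e^{-a})^k$ is at least $1-\epsilon$ and tends to $1-\epsilon$. Define
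$$c(\mathbf x,\zeta)=\max_{i\le k}\Big\{x_i\max\big(\|y\|_\infty,\tfrac{|g_i|}a\big)+(1-x_i)\max\big(\|y\|_\infty,\tfrac{|g_i'|}a\big)\Big\}.$$
Expanding the maxima writes this as $\|A(\mathbf x)\zeta\|_\infty$, with $A$ affine and $m=2k(k+1)^2$. For a satisfying assignment, $c\le1$ has probability $(1-e^{-a})^k$, so (a) holds.

In the other case, take any $\mathbf x\in\mathcal X$. Rounding satisfies every clause that has no variable in $[1/4,3/4]$. So at least $\gamma_0k/3$ variables lie in this interval, and at least $(1+\gamma_0/3)k$ of the weights $x_i,1-x_i$ are at least $1/4$.

Put $\delta=b/\log k$. If $\|y\|_\infty\ge1-\delta$ and $c\le1+\delta$, each Laplace variable carrying such a weight has modulus at most $a(1+7\delta)$. Hence
$$\mathbb P\{c\le1+\delta\}\le(1-\delta)^k+\big(1-e^{-a(1+7\delta)}\big)^{(1+\gamma_0/3)k}\longrightarrow(1-\epsilon)^{e^{-7b}(1+\gamma_0/3)} .$$
For small $b$, the limit is less than $1-\epsilon$. Since $m\ge k$, (b) holds for all large $k$. □

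## V. CONCLUDING REMARKS

Under symmetric log-concave uncertainty, the convexity of a single-row chance constraint is lost when rows are imposed jointly. Theorem 2 shows that global approximability survives. At fixed risk and accuracy, homogeneous polyhedral, Euclidean and spectral norm constraints reduce to polynomially many convex programs, and arbitrary norm constraints to quasi-polynomially many. Proposition 2 rules out a fully polynomial scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are statements about complexity, and the scheme is not practical as it stands. Its parameters come from compactness arguments, so we have no explicit bound on $C(\epsilon,\delta)$. The proof also needs the symmetry of both the law and the constraint, which excludes additive offsets. We leave open an explicit exponent and a polynomial bound for arbitrary norms.
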